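# Tight Complexity Bounds for the Bregman-style Partially Symmetric ADMM with a Fixed or Moving Multiplier Update

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bregman-style partially symmetric ADMM of Liu, Jian and Ma updates the multiplier once inside each sweep over $m$ nonconvex blocks, and again after a smooth last block. We determine how the position of the inner update affects the worst-case number of sweeps. The first $m$ coefficient matrices have norm at most one, and the last is the identity. Let $\beta$ be the penalty parameter, $\sigma$ the modulus of Bregman kernels of bounded condition number, $\Gamma$ the initial objective gap, and $\ell$ the length of the longest run of positions that may not be used. For admissible relaxation factors, a large penalty and a small tolerance $\varepsilon$, the best position rule needs
$$\Theta\Big(\big(\sigma+m^{2/p}\beta+\ell^{1+2/p}\beta^2/\sigma\big)\,\Gamma\varepsilon^{-2}\Big)$$
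sweeps to reduce the $p$-norm of the block stationarity residuals to $\varepsilon$, where $2\le p\le\infty$. For a fixed position and $m\ge3$, the lower bound holds for all relaxation factors. With a suitable negative inner factor, a random or residual-triggered position makes the Bregman terms unnecessary, and the triggered rule has a bound independent of $m$ for $p=\infty$. For the same factors and $m\ge3$, no schedule of positions prescribed in advance admits any such bound without Bregman terms.

**Keywords** nonconvex optimization; multi-block optimization; alternating direction method of multipliers; iteration complexity; lower bound

**2000 MR Subject Classification** 90C26; 90C30; 90C60

## 1 Introduction

This paper concerns the iteration complexity of splitting methods for the problem

$$\min\ \sum_{i=1}^m f_i(x_i)+g(y),\qquad \text{s.t.}\ \ \sum_{i=1}^m A_ix_i+y=b. \tag{1.1}$$

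Here $m\ge2$, each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\nabla g$ is Lipschitz continuous with constant $L_g>0$. Write $\mathbf x=(x_1,\dots,x_m)$, $\mathbf x_{[h:l]}=(x_h,\dots,x_l)$ and $\mathbf A\mathbf x=\sum_iA_ix_i$. The augmented Lagrangian function and the reduced objective are

$$\mathcal L_\beta(\mathbf x,y,\lambda)=\sum_{i=1}^m f_i(x_i)+g(y)-\langle\lambda,\mathbf A\mathbf x+y-b\rangle+\frac\beta2\|\mathbf A\mathbf x+y-b\|^2,$$

$$F(\mathbf x)=\sum_{i=1}^m f_i(x_i)+g(b-\mathbf A\mathbf x).$$

The direct multi-block extension of the alternating direction method of multipliers (ADMM) can diverge on convex problems [2], even when the last coefficient matrix is the identity [16]. A smooth last block and a large penalty improve the situation. Without proximal terms, Hong et al. [4] treated sharing problems whose blocks are smooth or convex. Wang et al. [14] allowed restricted prox-regular or piecewise linear functions in the blocks after the first. General lower semicontinuous blocks are usually handled by adding proximal or Bregman terms [13], and $O(\varepsilon^{-2})$ bounds for methods of this kind appear in [3, 6, 8]. For two blocks, Themelis and Patrinos [12] obtained tight parameter ranges.

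Less is known about lower bounds in terms of the number of blocks. Sun and Ye [11] showed on convex quadratics that cyclic coordinate descent can be slower than its randomized version by a factor of order $m^2$. Xiao et al. [15] studied the same effect for symmetrized orders, including variants of ADMM. The usual remedy is to randomize the order of the blocks [10].

Liu, Jian and Ma [7] considered a different freedom; see also [5]. Their Bregman-style partially symmetric ADMM (BPSADMM) inserts an extra multiplier update after an arbitrary block $j$, and they suggest choosing $j$ from the sparsity of the matrices $A_i$. Their analysis uses strongly convex kernels and gives asymptotic rates under the Kurdyka–Łojasiewicz property. It leaves open what the position contributes, and whether the Bregman terms are needed.

To answer these questions we let the position $j_k$ vary in a nonempty set $J\subseteq\{1,\dots,m\}$. Let $\triangle_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$, and put

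$$\rho^k=\mathbf A\mathbf x^k+y^k-b,\qquad d_i^k=A_i(x_i^{k+1}-x_i^k),\qquad S_i^k=d_1^k+\dots+d_i^k,\qquad S_0^k=0 .$$

The constraint residual after block $i$ is then $\rho^k+S_i^k$. The scheme reads as follows.

**Step 0.** Choose $\beta>0$, factors $r,s$ and $\mathbf x^0\in\operatorname{dom}F$. Set $y^0=b-\mathbf A\mathbf x^0$, $\lambda^0=\nabla g(y^0)$ and $k=0$.

**Step 1.** For $i=1,\dots,j_k$, with $\tilde\lambda_i^k=\lambda^k$, compute
$$x_i^{k+1}\in\arg\min_{x_i}\big\{\mathcal L_\beta(\mathbf x^{k+1}_{[1:i-1]},x_i,\mathbf x^k_{[i+1:m]},y^k,\tilde\lambda_i^k)+\triangle_{\phi_i}(x_i,x_i^k)\big\}. \tag{1.2}$$
Then set
$$\lambda^{k+\frac12}=\lambda^k-r\beta(\rho^k+S^k_{j_k}). \tag{1.3}$$

**Step 2.** For $i=j_k+1,\dots,m$, compute (1.2) with $\tilde\lambda_i^k=\lambda^{k+\frac12}$.

**Step 3.** Compute
$$y^{k+1}\in\arg\min_y\big\{\mathcal L_\beta(\mathbf x^{k+1},y,\lambda^{k+\frac12})+\triangle_{\hat\phi}(y,y^k)\big\},\qquad \lambda^{k+1}=\lambda^{k+\frac12}-s\beta\rho^{k+1}. \tag{1.4}$$
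Increase $k$ by one and return to Step 1.

One pass through Steps 1–3 is called a *sweep*. The case $J=\{j\}$ is the iteration of [7], and $(r,s)=(0,1)$ gives the Bregman ADMM of [13]. The blocks are always visited in the same cyclic order.

### 1.1 Main Contribution

Let $\ell$ be the largest number of consecutive integers in $\{1,\dots,m-1\}\setminus J$. Set $\vartheta=1$ when the $f_i$ are required to be convex, and $\vartheta=0$ otherwise. For kernels of modulus $\sigma\ge0$ and $2\le p\le\infty$, define

$$\chi=\sigma+m^{2/p}\beta+\frac{\ell^{1+2/p}\beta^2}{\sigma+\vartheta\beta}. \tag{1.5}$$

The last term is $0$ if $\ell=0$, and $+\infty$ if $\ell>0$ and its denominator vanishes. In the setting of Sect. 1.2 we prove the following.

(i) Under Assumption A below and for small $\varepsilon$, the optimal worst-case number of sweeps has exact order $\chi\Gamma/\varepsilon^2$ (Theorem 3.3).

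(ii) For a fixed position, $m\ge3$ and $p=2$, no choice of $r,s,\hat\phi$ improves on the order $(\sigma+m^2\beta^2/\sigma)\Gamma/\varepsilon^2$ for small $\varepsilon$ (Theorem 3.1). This order is smallest at $\sigma\asymp m\beta$, which is the size that [7, Assumption H] requires when $s\ne1$ and $\|A_i\|=1$.

(iii) If all positions are available, $r$ is suitably negative and $\beta$ is large, then all Bregman terms can be removed at no cost in order (Theorem 2.3). With random positions, the cluster points of bounded runs are almost surely critical (Theorem 2.4). No prox-regularity of $f_i$ and no rank condition on $A_i$ is needed.

(iv) For $m\ge3$, the complexity bound in (iii) fails for every schedule of positions prescribed in advance, such as the round-robin schedule (Theorem 3.4).

To our knowledge, these are the first matching bounds in the number of blocks and the proximal weight for a nonconvex multi-block ADMM. They concern the scheme (1.2)–(1.4), and are not lower bounds for all algorithms.

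Three ingredients have precedents. For two blocks and $s=1$, a negative $r$ is the familiar under-relaxation [12]. Building a function around a prescribed slow trajectory follows Cartis et al. [1]. Long block steps with almost no decrease go back to Powell [9].

### 1.2 Notation and Elementary Results

We write $\partial$ for the limiting subdifferential, $d(\cdot,\cdot)$ for the distance to a set, and $w^k=(\mathbf x^k,y^k,\lambda^k)$. A triple $(\mathbf x,y,\lambda)$ is *critical* if it is feasible, $\lambda=\nabla g(y)$, and $A_i^\top\lambda\in\partial f_i(x_i)$ for all $i$.

**Definition 1.1.** *Fix $m$, $L_g$ and $\Gamma>0$. The class $\mathcal P_0$ consists of the problems (1.1) in any dimensions, together with starting points, such that $\|A_i\|\le1$ for all $i$, $F(\mathbf x^0)-\inf F\le\Gamma$, and the subproblems have solutions. The class $\mathcal P_1$ is the subclass in which all $f_i$ are convex.*

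Throughout, each $\phi_i$ is $\sigma$-strongly convex with a $\kappa\sigma$-Lipschitz gradient, where $\sigma\ge0$ and $\kappa\ge1$. Thus $\sigma=0$ means that (1.2) has no Bregman term. The kernel $\hat\phi$ is convex with an $L_{\hat\phi}$-Lipschitz gradient, and may be zero. The letters $c,C$ denote positive constants that depend only on $r,s,\kappa$.

**Definition 1.2.** *For $2\le p\le\infty$, let $R_p(\mathbf x)$ be the $p$-norm of the vector with entries*
$$d\big(A_i^\top\nabla g(b-\mathbf A\mathbf x),\,\partial f_i(x_i)\big),\qquad i=1,\dots,m .$$
*Let $N_\varepsilon$ be the least $k\ge0$ with $R_p(\mathbf x^k)\le\varepsilon$.*

In particular, $R_2(\mathbf x)=d(0,\partial F(\mathbf x))$, and $R_\infty$ is the largest block residual. The next lemma will bound the initial gap in our examples.

**Lemma 1.1.** *Let $I\subset\mathbb R$ be a compact interval and $L>0$. For $i=1,\dots,q$, let $f_i$ be the sum of a $G$-Lipschitz function on $\mathbb R$ and $\frac L2d(\cdot,I)^2$. Then, for all real $x_1,\dots,x_q$ with mean $\bar x$,*
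$$\sum_i f_i(x_i)+\frac L4\sum_i(x_i-\bar x)^2\ \ge\ \min_{t\in I}\sum_i f_i(t)-\frac{3qG^2}{2L}.$$

*Proof.* The function $d(\cdot,I)^2$ is convex, and $\frac L4a^2-G|a|\ge-G^2/L$. Hence the left side is at least $\sum_if_i(\bar x)-qG^2/L$. If $t$ is the projection of $\bar x$ onto $I$, then $f_i(\bar x)\ge f_i(t)-G^2/(2L)$. □

### 1.3 Organization

Sect. 2 proves the upper bounds and global convergence. Sect. 3 constructs the matching examples. Sect. 4 works out special cases, and Sect. 5 lists what remains open.

## 2 Convergence Analysis

Put $\tau=r+s$. The constant $C_0=C_0(r,s)\ge2$ below is determined in the proof of Lemma 2.1.

**Assumption A.** (i) $0<\tau<2$ and $\beta\ge C_0(L_g+L_{\hat\phi})$.

(ii) At least one of the following holds:

- (a) $r<0$ and $(2-s)^2+rs>0$;
- (b) $r=0$ and $J=\{m\}$;
- (c) $\sigma\ge C_0m\beta$.

Case (a) contains $s=1$, $-1<r<0$. In cases (a) and (b), every $\sigma\ge0$ is allowed. Define $z^k$ and $\pi^k$ by

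$$z^k=b-\mathbf A\mathbf x^k,\qquad \lambda^k=\nabla g(z^k)+(1-s)\beta\rho^k+\beta\pi^k. \tag{2.1}$$

Step 0 gives $\rho^0=\pi^0=0$. We use the potential function
$$\Phi_k=F(\mathbf x^k)+\frac\beta2\big(a\|\rho^k\|^2+K\|\pi^k\|^2\big).$$

**Lemma 2.1.** *Under Assumption A there are $a>0$, $K\ge0$ and $c_1>0$, depending only on $r,s$ and on the case in (ii), with the following property. On $\mathcal P_\vartheta$, for every sequence of positions in $J$, one has $\Phi_k-\Phi_{k+1}\ge D_k$, where*
$$D_k=c_1\beta\big(\|\rho^k\|^2+\|\pi^k\|^2+\|S_{j_k}^k\|^2+\|S_m^k\|^2\big)+\frac\sigma4\|\mathbf x^{k+1}-\mathbf x^k\|^2+\frac{\vartheta\beta}2\sum_i\|d_i^k\|^2. \tag{2.2}$$
*Consequently, $\sum_kD_k\le\Gamma$.*

*Proof.* We drop the index $k$ from $\rho,\pi,d_i,S_i,\tilde\lambda_i$, and set
$$u=S_{j_k},\qquad v=S_m-u,\qquad \rho'=(1-\tau)\rho-ru,\qquad \nu=(L_g+L_{\hat\phi})/\beta\le\tfrac12 .$$

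First, comparing $x_i^{k+1}$ with $x_i^k$ in (1.2) gives
$$\begin{aligned}f_i(x_i^k)-f_i(x_i^{k+1})\ge{}&-\langle\tilde\lambda_i,d_i\rangle+\frac\beta2\big(\|\rho+S_i\|^2-\|\rho+S_{i-1}\|^2\big)\\&+\frac\sigma2\|x_i^{k+1}-x_i^k\|^2+\frac{\vartheta\beta}2\|d_i\|^2 .\end{aligned}$$
For convex $f_i$ the last term is available because the objective in (1.2) is a convex function plus $\frac\beta2\|A_ix_i\|^2$. We sum over $i$ and add
$$g(z^k)-g(z^{k+1})\ge\langle\nabla g(z^k),u+v\rangle-\frac{L_g}2\|u+v\|^2 .$$
By (1.3) and (2.1), the result is
$$\begin{aligned}F(\mathbf x^k)-F(\mathbf x^{k+1})\ge{}&\frac\beta2\big[Q-2\langle\pi,u+v\rangle-\nu\|u+v\|^2\big]\\&+\frac\sigma2\|\mathbf x^{k+1}-\mathbf x^k\|^2+\frac{\vartheta\beta}2\sum_i\|d_i\|^2,\end{aligned} \tag{2.3}$$
where $Q=\|u+v\|^2+2s\langle\rho,u+v\rangle+2r\langle\rho+u,v\rangle$.

Second, we choose $a$ in the quadratic form
$$W(\rho,u,v)=Q+a(\|\rho\|^2-\|\rho'\|^2).$$
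Its coefficients are scalars, so definiteness can be tested on scalar arguments.

In case (a), the relation $\rho-\rho'=\tau\rho+ru$ gives
$$Q=(v+u+\rho-\rho')^2+M,\qquad M=u^2+2s\rho u-(u+\rho-\rho')^2 .$$
Since $r\ne0$, we may regard $M$ as a form in $(\rho,\rho')$. At $(1,1)$ we have $u=-\tau/r$ and $M=-2s\tau/r$. At $(1,-1)$ we have $u=(2-\tau)/r$ and $M=-2[(2-s)^2+rs]/r$. Expand $M$ in the basis $(\rho+\rho')^2$, $(\rho-\rho')^2$, $\rho^2-\rho'^2$, and let $-a$ be the third coefficient. Then
$$W=\|v+u+\rho-\rho'\|^2+\frac{s\tau}{-2r}\|\rho+\rho'\|^2+\frac{(2-s)^2+rs}{-2r}\|\rho-\rho'\|^2. \tag{2.4}$$
The coefficients are positive, because $s>\tau>0$, and the three linear forms are independent. Thus $W$ is positive definite. From $W(1,0,0)=a\tau(2-\tau)$ we get $a>0$.

In case (b), $v=0$ and $W=u^2+2s\rho u+a\tau(2-\tau)\rho^2$. This is positive definite in $(\rho,u)$ for large $a$.

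In case (c), take $a=1$. The coefficient of $\rho^2$ is positive, so $W+C_1(u^2+v^2)$ is positive definite for some $C_1=C_1(r,s)$. Moreover, $\|u\|^2+\|v\|^2\le m\|\mathbf x^{k+1}-\mathbf x^k\|^2$. If $C_0\ge2C_1$, half of the $\sigma$-term in (2.3) supplies the added terms, and we include them in $W$.

Third, we control the perturbation caused by $g$ and $\hat\phi$. The optimality condition in (1.4) gives
$$\beta\pi^{k+1}=\nabla g(y^{k+1})-\nabla g(z^{k+1})+\nabla\hat\phi(y^{k+1})-\nabla\hat\phi(y^k).$$
Since $y^{k+1}-z^{k+1}=\rho^{k+1}$ and $y^{k+1}-y^k=\rho^{k+1}-\rho-u-v$, we get
$$\|\pi^{k+1}\|\le\nu(\|\rho^{k+1}\|+\|\rho\|+\|u+v\|).$$
Inserting (2.1) into the two multiplier updates yields
$$\rho^{k+1}=\rho'+\pi-\pi^{k+1}+\beta^{-1}\big(\nabla g(z^k)-\nabla g(z^{k+1})\big).$$
Let $Z^2=\|\rho\|^2+\|\pi\|^2+\|u\|^2+\|v\|^2$. As $\nu\le\frac12$, the last two relations give $\|\rho^{k+1}\|=O(Z)$, and then
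$$\|\pi^{k+1}\|+\|\rho^{k+1}-\rho'-\pi\|=O(\nu Z),$$
with constants depending only on $r,s$. Therefore $\Phi_k-\Phi_{k+1}$ is at least the last two terms of (2.2) plus
$$\frac\beta2\Big[W-2\langle\pi,u+v+a\rho'\rangle+(K-a)\|\pi\|^2-O\big((1+K)\nu Z^2\big)\Big].$$
Choose $K$ so that the first three terms in the bracket form a positive definite form. Then choose $C_0$ so large that the last term removes at most half of it. This proves the descent inequality.

Finally, $\Phi_0=F(\mathbf x^0)$ and $\Phi_k\ge\inf F$, so $\sum_kD_k\le\Gamma$. □

The important term in (2.2) is $\|S_{j_k}^k\|^2$. In case (a), the inner update turns the partial sum at its own position into descent, even when $\sigma=0$.

For $1\le i\le m$, let $i^-$ be the largest element of $J\cup\{0,m\}$ that does not exceed $i$. Let $B_k$ be the $p$-norm of the vector whose $i$-th entry is $\|S_{i^-}^k\|$ if $i^-\in J$, and zero otherwise.

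**Lemma 2.2.** *If Assumption A holds and $\chi<+\infty$, then on $\mathcal P_\vartheta$,*
$$R_p(\mathbf x^{k+1})\le\beta B_k+C\sqrt{\chi D_k}. \tag{2.5}$$

*Proof.* The optimality condition of (1.2) is
$$A_i^\top\big[\tilde\lambda_i^k-\beta(\rho^k+S_i^k)\big]-\nabla\phi_i(x_i^{k+1})+\nabla\phi_i(x_i^k)\in\partial f_i(x_i^{k+1}).$$
By (1.3), (2.1) and (2.2), both $\|\tilde\lambda_i^k-\beta\rho^k-\nabla g(z^{k+1})\|$ and $\beta\|S_m^k\|$ are at most $C\sqrt{\beta D_k}$. So the $i$-th residual is at most
$$C\sqrt{\beta D_k}+\beta\|S_{i^-}^k\|+\beta\|S_i^k-S_{i^-}^k\|+\kappa\sigma\|x_i^{k+1}-x_i^k\| .$$
In the $p$-norm, the first two terms contribute at most $Cm^{1/p}\sqrt{\beta D_k}+\beta B_k$. Since $p\ge2$, the last contributes at most $2\kappa\sqrt{\sigma D_k}$.

The third term vanishes unless $i$ lies in a maximal run $E$ of consecutive integers in $\{1,\dots,m-1\}\setminus J$. In that case
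$$\|S_i^k-S_{i^-}^k\|^2\le\ell\sum_{h\in E}\|d_h^k\|^2 .$$
Each run has at most $\ell$ elements. Hence, for $\ell\ge1$, the squared $p$-norm of the third term is at most
$$\beta^2\ell^{1+2/p}\sum_h\|d_h^k\|^2\le\frac{4\beta^2\ell^{1+2/p}}{\sigma+\vartheta\beta}D_k .$$
Adding the contributions proves (2.5). □

We now give two position rules. Neither needs an additional subproblem. Let $j^*=\max J$.

**Rule T (triggered).** Perform the inner update at the first $j\in J$ for which $\|S_j^k\|\ge\varepsilon/(2m^{1/p}\beta)$. If there is none, perform it at $j^*$.

**Rule R (random).** For $j\in J$, let $m_j$ be the number of indices $i$ with $i^-=j$. Draw the $j_k$ independently, giving probability $m_j/(2m)$ to each $j\ne j^*$ and the remaining probability to $j^*$.

Under Rule R, $j^*$ has probability at least $\frac12$, and every $j\in J$ has probability at least $m_j/(2m)$. With this rule we assume that ties in a subproblem are broken by a deterministic function of that subproblem's data.

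**Theorem 2.3** (Upper bounds)**.** *Suppose that Assumption A holds and $\chi<+\infty$. On $\mathcal P_\vartheta$:*

*(i) Rule T gives $N_\varepsilon\le1+C\chi\Gamma/\varepsilon^2$, for each $p\in[2,\infty]$;*

*(ii) Rule R gives $\mathbb E N_\varepsilon\le2+C\chi\Gamma/\varepsilon^2$, for $p=2$ and all $\varepsilon>0$.*

*Proof.* (i) Suppose that $R_p(\mathbf x^{k+1})>\varepsilon$. If the threshold was reached in sweep $k$, then $D_k\ge c_1\varepsilon^2/(4m^{2/p}\beta)$ by (2.2). Otherwise $\beta B_k\le\varepsilon/2$, and (2.5) applies. In both cases $D_k\ge c\varepsilon^2/\chi$. The claim follows from $\sum_kD_k\le\Gamma$.

(ii) Let $\mathbb E_k$ denote expectation given $j_0,\dots,j_{k-1}$. Mark with a bar the quantities produced from $w^k$ by the sweep with position $j^*$. These are determined by $w^k$.

The sweep with position $j\in J$ agrees with the barred sweep in its first $j$ blocks. Thus $S_{j_k}^k=\bar S_{j_k}^k$, and
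$$\mathbb E_kD_k\ge\tfrac12\bar D_k,\qquad \mathbb E_kD_k\ge c_1\beta\sum_{j\in J}\frac{m_j}{2m}\|\bar S_j^k\|^2=\frac{c_1\beta}{2m}\bar B_k^2. \tag{2.6}$$
Applying (2.5) to the barred sweep gives $R_2(\bar{\mathbf x}^{k+1})^2\le C\chi\,\mathbb E_kD_k$. So the expected number of indices $k$ with $R_2(\bar{\mathbf x}^{k+1})>\varepsilon$ is at most $C\chi\Gamma/\varepsilon^2$.

For the remaining indices,
$$\mathbb P(N_\varepsilon=k+1)\ge\tfrac12\,\mathbb P\big(k<N_\varepsilon,\ R_2(\bar{\mathbf x}^{k+1})\le\varepsilon\big).$$
Summing over $k$ shows that they contribute at most $2$ to $\mathbb EN_\varepsilon$. □

**Theorem 2.4** (Global convergence without Bregman terms)**.** *Suppose that Assumption A holds in case (a), $\sigma=0$, $\ell=0$, and Rule R is used on a problem in $\mathcal P_0$. Then, almost surely, if $\{w^k\}$ is bounded, all its cluster points are critical.*

*Proof.* Almost surely $\sum_k\mathbb E_kD_k<+\infty$. Since $\ell=0$, (2.6) then gives $\rho^k\to0$, $\pi^k\to0$ and $\bar S_i^k\to0$ for every $i$. Let $w^k\to w^*$ along a subsequence. Then $w^*$ is feasible, and $\lambda^*=\nabla g(y^*)$ by (2.1).

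The point $x_i^k$ minimizes $f_i(x)+\frac\beta2\|A_ix-q_i^k\|^2$ for a bounded sequence $\{q_i^k\}$. Since $A_i(\bar x_i^{k+1}-x_i^k)\to0$, it follows that
$$f_i(x_i^k)\le f_i(\bar x_i^{k+1})+o(1).$$
Now compare $\bar x_i^{k+1}$ with an arbitrary $x$ in its own subproblem, whose multiplier tends to $\lambda^*$ along the subsequence. Lower semicontinuity yields
$$f_i(x_i^*)\le f_i(x)-\langle\lambda^*,A_i(x-x_i^*)\rangle+\frac\beta2\|A_i(x-x_i^*)\|^2\qquad\text{for all }x.$$
Hence $A_i^\top\lambda^*\in\partial f_i(x_i^*)$. □

## 3 Lower Bounds

All examples have $b=0$ and $\mathbf x^0=0$. A block is called *idle* if it is scalar with $A_i=0$ and $f_i(x)=x^2/2$. An idle block stays at zero and has zero residual. We use the smallness condition

$$\varepsilon^2\le\frac{m^{2/p-1}L_g\Gamma}{6144\,\kappa^2}. \tag{3.1}$$

The first theorem does not need Assumption A. In its main example, the constraint residual grows inside each sweep and returns to zero before any multiplier update can see it.

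**Theorem 3.1** (Unused positions)**.** *Let $r,s\in\mathbb R$, $\beta>0$ and $\sigma\ge0$ be arbitrary, and assume (3.1). Let scalar kernels $\phi_i$ as in Sect. 1.2 be given, with $\phi_i(x)=\sigma x^2/2$ if $\vartheta=1$. There is a problem in $\mathcal P_\vartheta$, with scalar blocks and coercive $C^1$ functions $f_i$, on which every sequence of positions in $J$ and every $\hat\phi$ give*
$$N_\varepsilon\ge c\Big(\sigma+\frac{\ell^{1+2/p}\beta^2}{\sigma+\vartheta\beta}\Big)\frac\Gamma{\varepsilon^2}. \tag{3.2}$$
*Here $c$ depends only on $\kappa$. If the right side is infinite, the assertion is that $N_\varepsilon$ can be made larger than any given integer.*

*Proof.* It suffices to treat the two terms separately.

For the first term, take $g=0$, $A_1=0$ and $f_1(x)=\frac\mu2(x-X)^2$, where $X=\Gamma/\varepsilon$ and $\mu X=2\varepsilon$. Let the other blocks be idle. The initial gap is $\Gamma$, and (1.2) gives $\frac\sigma2\sum_k|x_1^{k+1}-x_1^k|^2\le\Gamma$. The inequality $R_p\le\varepsilon$ requires $x_1\ge X/2$. By the Cauchy–Schwarz inequality, $N_\varepsilon\ge\sigma\Gamma/(8\varepsilon^2)$.

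This proves (3.2) if $\ell=0$ or $\sigma>\ell\beta$. Assume from now on that $\ell\ge1$ and $\sigma\le\ell\beta$.

**Step 1. The problem.** Put $n=\lceil\ell/2\rceil$. There are $2n\le\ell+1$ consecutive blocks with no position of $J$ between any two of them. Relabel them $1,\dots,2n$, and make all other blocks idle.

Let $\varsigma_i=1$ for $i\le n$ and $\varsigma_i=-1$ for $i>n$. With $\mathbf e_i$ the unit vectors and $\mathbf 1$ the all-ones vector of $\mathbb R^{2n}$, take $A_i$ to be the column
$$a_i=\frac1{\sqrt2}\Big(\varsigma_i,\ \mathbf e_i-\frac{\mathbf 1}{2n}\Big)\in\mathbb R^{1+2n},$$
and let $g(y)=\frac{L_g}2\|y\|^2$. Then $\|a_i\|^2=\alpha:=1-\frac1{4n}$ and $\sum_ia_i=0$. If $\bar x$ is the mean of $x_1,\dots,x_{2n}$, then
$$g(-\mathbf A\mathbf x)\ge\frac{L_g}4\sum_{i=1}^{2n}(x_i-\bar x)^2. \tag{3.3}$$

Set $\theta_i=\langle a_i,a_1+\dots+a_{i-1}\rangle$. For $h\neq i$ we have $\langle a_i,a_h\rangle=\frac12(\varsigma_i\varsigma_h-\frac1{2n})$, so
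$$|\theta_i|\le n,\qquad \sum_{i=1}^{2n}\theta_i=-n\alpha,\qquad \theta_i+\alpha\ge\frac i4\quad(i\le n). \tag{3.4}$$

Fix $\eta\in(0,\frac12]$ and put
$$\delta=\frac{8\varepsilon}{\beta n^{1+1/p}},\qquad N=\Big\lfloor\frac{\Gamma}{4n\delta^2(\eta\beta+\kappa\sigma)}\Big\rfloor,\qquad I=[0,N\delta].$$
Define $T$ on $[0,\delta]$ by linear interpolation of
$$T(0)=-\delta,\qquad T(\eta\delta)=-\eta\delta,\qquad T(\delta)=0,$$
and extend it by $T(x+\delta)=T(x)+\delta$. It is continuous and strictly increasing, and $0\le x-T(x)\le\delta$. Moreover,
$$\int_0^t\Big(x-T(x)-\frac\delta2\Big)dx\le\eta\delta^2\qquad(0\le t\le\delta). \tag{3.5}$$
Indeed, the integral is at most $\eta\delta^2/2$ on $[0,\eta\delta]$, is convex in $t$ on $[\eta\delta,\delta]$, and equals $\eta\delta^2$ at $t=\delta$.

Let $H_i(x)=\frac{\alpha\beta}2x^2+\phi_i(x)$, and let $\Pi$ be the projection onto $I$. Define $f_i$ by $f_i(0)=0$ and
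$$f_i'(x)=-\beta\delta\theta_i-H_i'(x)+H_i'(T(x))+L_g(x-\Pi x). \tag{3.6}$$
Since $\sigma\le2n\beta$, this function has the form required in Lemma 1.1, with $L=L_g$ and $G=4\kappa n\beta\delta$. In particular it is coercive.

**Step 2. The trajectory.** We claim that $x_i^k=k\delta$ for $i=1,\dots,2n$, and $y^k=\lambda^k=0$, whenever $0\le k\le N$. This is true for $k=0$. Suppose that it holds for some $k<N$.

The residual is zero before block $1$, so an inner update placed earlier changes nothing. Suppose that blocks $1,\dots,i-1$ have each advanced by $\delta$. The objective of the $i$-th subproblem then has derivative
$$f_i'(x)+\beta\delta\theta_i+H_i'(x)-H_i'(k\delta)=H_i'(T(x))-H_i'(k\delta)+L_g(x-\Pi x).$$
This is strictly increasing and vanishes at $x=(k+1)\delta$, which is therefore the unique minimizer.

After block $2n$ the residual is $\delta\sum_ia_i=0$, so an inner update placed later also changes nothing. The $y$-subproblem has the unique solution $0$. This proves the claim.

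For $k\le N$ we have $\nabla g(-\mathbf A\mathbf x^k)=0$. By (3.4) and (3.6), $|f_i'(k\delta)|\ge\beta\delta i/4$ for $i\le n$. Consequently,
$$R_p(\mathbf x^k)\ge n^{1/p}\,\frac{\beta\delta(n+1)}8>\varepsilon .$$
Since $n\ge\ell/2$, we obtain
$$N_\varepsilon\ge N+1\ge\frac{\ell^{1+2/p}\beta^2\,\Gamma}{1024(\eta\beta+\kappa\sigma)\varepsilon^2}. \tag{3.7}$$

**Step 3. The initial gap.** For $t\in I$, (3.4) and (3.6) give
$$-\sum_{i=1}^{2n}f_i'(t)\le2n\alpha\beta\Big(t-T(t)-\frac\delta2\Big)+2n\kappa\sigma\delta .$$
Integrating with (3.5), we find that on $I$,
$$\sum_{i=1}^{2n}f_i\ge-2nN\delta^2(\eta\beta+\kappa\sigma)\ge-\frac\Gamma2 .$$
By (3.3), Lemma 1.1 and (3.1),
$$F(0)-\inf F\le\frac\Gamma2+\frac{3nG^2}{L_g}=\frac\Gamma2+\frac{3072\,\kappa^2n^{1-2/p}\varepsilon^2}{L_g}\le\Gamma .$$

It remains to choose $\eta$ in (3.7). For $\vartheta=0$, take $\eta=\min\{\frac12,\sigma/\beta\}$ if $\sigma>0$, and take $\eta$ arbitrarily small if $\sigma=0$. For $\vartheta=1$, take $\eta=\frac12$. Then $T(x)=x-\delta$, so $f_i$ is a linear function plus $\frac{L_g}2d(\cdot,I)^2$ and is convex. □

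**Remark.** The same proof applies if the multiplier is updated at *every* position of $J$ in each sweep, with arbitrary factors that may change with $k$. Along the trajectories above, $R_2(\mathbf x^k)$ also equals $d(0,\partial\mathcal L_\beta(w^k))$.

**Theorem 3.2** (Arbitrary positions)**.** *Under Assumption A, there is a convex quadratic problem in $\mathcal P_1$ on which every sequence of positions in $J$ gives $N_\varepsilon\ge c_1m^{2/p}\beta\Gamma/(4\varepsilon^2)$.*

*Proof.* Take scalar blocks with $A_i=1$, $g=0$ and $f_i(x)=\frac\mu2(x-X)^2$, where
$$mX=m^{1/p}\Gamma/\varepsilon,\qquad \mu X=2\varepsilon m^{-1/p}.$$
The initial gap is $\Gamma$. We have $R_p(\mathbf x)\ge m^{1/p}\mu|\bar x-X|$, where $\bar x$ is the mean of the $x_i$. Thus $R_p(\mathbf x^N)\le\varepsilon$ forces
$$\sum_{k<N}S_m^k=\sum_ix_i^N\ge\frac{mX}2 .$$
Lemma 2.1 gives $\sum_k|S_m^k|^2\le\Gamma/(c_1\beta)$. The Cauchy–Schwarz inequality completes the proof. □

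For a position rule, consider the supremum of $N_\varepsilon$ over $\mathcal P_\vartheta$, over the kernels of Sect. 1.2 and over the choices of minimizers. If the rule is random, use $\mathbb EN_\varepsilon$ instead. Let $N^*_\varepsilon$ be the infimum of this quantity over all rules with values in $J$.

**Theorem 3.3** (Exact order)**.** *Let $2\le p\le\infty$ and $\vartheta\in\{0,1\}$. If Assumption A and (3.1) hold, then*
$$c\,\frac{\chi\Gamma}{\varepsilon^2}\le N_\varepsilon^*\le C\,\frac{\chi\Gamma}{\varepsilon^2}.$$
*In particular, for $\sigma=\vartheta=0$, $N_\varepsilon^*$ is finite if and only if $J$ contains $1,\dots,m-1$.*

*Proof.* Theorems 3.1 and 3.2 give the lower bound, and Theorem 2.3 (i) gives the upper bound. The additive constant there is absorbed, since (3.1) and $\beta\ge L_g$ imply $\chi\Gamma/\varepsilon^2\ge1$. □

Next we show that visiting every position is not enough. The position must also be unpredictable or respond to the iterates.

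**Theorem 3.4** (Prescribed schedules)**.** *Let $m\ge3$, $\sigma=0$, $\hat\phi=0$ and $\beta>0$. Suppose that $0<\tau<2$, condition (a) holds, and $\varepsilon^2\le L_g\Gamma/250$. For every sequence $\{j_k\}\subseteq\{1,\dots,m\}$ fixed in advance and every $N\geq1$, there is a problem in $\mathcal P_0$ with coercive $C^1$ functions $f_i$ and unique subproblem solutions such that $N_\varepsilon>N$, for every $p\in[2,\infty]$.*

*Proof.* We first note that
$$1+r>0,\qquad 1+rs>0. \tag{3.8}$$
If $s\ge2$, then $\tau<2$ would give $-rs\ge(s-2)^2$, contrary to (a). So $0<s<2$. Now $\tau>0$ and (a) give $-rs<\min\{s,2-s\}^2\le\min\{1,s\}$, which implies (3.8).

Make blocks $4,\dots,m$ idle, and put $x_1=\xi_1$, $x_2=(\zeta_1,\xi_2)$, $x_3=\zeta_2$. Consider
$$\min\ \sum_{h=1}^2\Big[\varphi_h(\xi_h)+\psi_h(\zeta_h)+\frac{L_g}2y_h^2\Big],\qquad\text{s.t.}\ \ \xi_h-\zeta_h+y_h=0,\quad h=1,2 .$$
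The iteration splits into two scalar systems. Say that system $h$ is *cut* in sweep $k$ if $j_k=h$. In each sweep, at least one system is not cut. We now fix $h$ and omit it from the variables.

**Step 1. The prescribed path.** Let $\delta=2\varepsilon/\beta$. Below, $O(\cdot)$ refers to $\eta\to0^+$ with all other data fixed. For $0\le k<N$, set
$$(\delta_k,\gamma_k)=\begin{cases}(\eta^{N-k}\delta,\ \eta^{N-k}\delta)&\text{if the system is cut in sweep }k,\\ (\delta,\ 0)&\text{otherwise.}\end{cases}$$
Let $t_k=\delta_0+\dots+\delta_{k-1}$. We shall arrange that $\xi^k=\zeta^k=t_k$. Along such a path, (1.3) and (1.4) read
$$\lambda^{k+\frac12}=\lambda^k-r\beta(y^k+\gamma_k),\qquad y^{k+1}=\frac{\lambda^{k+\frac12}}{L_g+\beta},\qquad \lambda^k=(L_g+(1-s)\beta)y^k .$$
By induction, $y^k=O(\eta^{N-k+1})$ and
$$y^{k+1}=-\frac{r\beta\gamma_k}{L_g+\beta}+O(\eta\delta_k).$$

In sweep $k$, the two subproblems minimize $\varphi(\xi)+\frac\beta2(\xi-v_k)^2$ and $\psi(\zeta)+\frac\beta2(\zeta-\tilde v_k)^2$, where
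$$v_k=t_k+(L_g/\beta-s_k)y^k,\qquad \tilde v_k=t_{k+1}+r\gamma_k+O(|y^k|).$$
Here $s_k=\tau$ if $j_k<h$, and $s_k=s$ otherwise. Since $r<0$ and $s_k\le s$, for $0\le k\le N-2$ we have
$$v_{k+1}-v_k\ge(1+rs-O(\eta))\delta_k,\qquad \tilde v_{k+1}-\tilde v_k\ge(1+r-O(\eta))\delta_{k+1}.$$
By (3.8), both sequences are strictly increasing for small $\eta$. Put $v_{-1}=v_0-\delta$ and $\tilde v_{-1}=\tilde v_0-\delta$.

**Step 2. The functions.** On $I=[0,t_N]$, choose a continuous strictly increasing function $T$ with
$$T(t_k)=v_{k-1}\quad(0\le k\le N),\qquad \int_{t_k}^{t_{k+1}}(v_k-T(t))\,dt\le\eta\quad(0\le k<N).$$
This is achieved by letting $T$ rise steeply at the left end of each interval. Extend $T$ outside $I$ with slope $1+L_g/\beta$. Define $\varphi$ by
$$\varphi(0)=0,\qquad \varphi'(t)=\beta(T(t)-t),$$
and define $\psi$ in the same way from $\{\tilde v_k\}$.

The derivative of the $\xi$-subproblem is $\beta(T(\xi)-v_k)$, so its unique minimizer is $t_{k+1}$. The same holds for $\zeta$. By induction, the iteration follows the prescribed path.

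**Step 3. The gap and the residuals.** For small $\eta$, we have $|\varphi'|,|\psi'|\le3\beta\delta=6\varepsilon$ on $I$. Both functions therefore have the form in Lemma 1.1 with $G=6\varepsilon$. For $t\in[t_k,t_{k+1}]$,
$$(\varphi+\psi)(t)-(\varphi+\psi)(t_k)=\beta(t-t_k)(t_{k+1}-t)+O(\eta).$$
Hence $\varphi+\psi\ge-O(\eta)$ on $I$. Applying Lemma 1.1 to both systems gives, for small $\eta$,
$$F(0)-\inf F\le\frac{216\,\varepsilon^2}{L_g}+O(\eta)\le\Gamma .$$

Finally, $\mathbf A\mathbf x^k=0$ for $k\le N$, and $\varphi'(0)=-2\varepsilon$. A system that is not cut in sweep $k$ satisfies
$$\varphi'(t_{k+1})=\beta(v_k-t_{k+1})=-2\varepsilon+O(\eta).$$
Thus $R_p(\mathbf x^k)>\varepsilon$ for all $k\le N$. □

## 4 Special Cases

This section illustrates the theorems analytically. No numerical experiments are reported.

### 4.1 An Explicit Parameter Choice

Take $(r,s)=(-\frac12,1)$ and $\hat\phi=0$. Then $\beta\ge10L_g$ suffices for Lemma 2.1, and hence for its consequences, with $a=2$ and $K=0$.

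To see this, put $e=v+\rho'$ in the notation of that proof. Formula (2.4) becomes
$$W=\|e\|^2+\|\rho\|^2+\|\rho'\|^2 .$$
Also $u+v=e+\rho'-\rho$, so $\|u+v\|^2\le3W$. Since $\lambda^k=\nabla g(y^k)$, we have $\|\pi\|\le\|\rho\|/10$ and
$$\rho^{k+1}-\rho'=\beta^{-1}\big(\nabla g(y^k)-\nabla g(y^{k+1})\big),\qquad y^{k+1}-y^k=\rho^{k+1}-\rho'-e .$$
These relations give $\|\rho^{k+1}-\rho'\|\le\|e\|/9$. The total perturbation of $W$ is therefore
$$2\langle\pi,u+v\rangle+\nu\|u+v\|^2+2\big(\|\rho^{k+1}\|^2-\|\rho'\|^2\big)\le\Big(\frac{\sqrt3}5+\frac3{10}+\frac{20}{81}\Big)W\le\frac9{10}W .$$

### 4.2 Comparison of Position Sets

For a fixed position $j$ and $m\ge3$, we have $\ell=\max\{j,m-j\}-1\ge m/4$. Table 1 lists consequences of Theorem 3.3 in case (a).

**Table 1.** Exact order of $N^*_\varepsilon$ in units of $\beta\Gamma/\varepsilon^2$, for $m\ge3$

| Positions | $\sigma$ | Class | $p=2$ | $p=\infty$ |
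|---|---|---|---|---|
| one fixed | $0$ | $\mathcal P_0$ | $\infty$ | $\infty$ |
| one fixed | $0$ | $\mathcal P_1$ | $m^2$ | $m$ |
| one fixed | $\beta$ | $\mathcal P_0$ | $m^2$ | $m$ |
| one fixed | best choice | $\mathcal P_0$ | $m$ | $\sqrt m$ |
| about $\sqrt m$, evenly spaced | $\beta$ | $\mathcal P_0$ | $m$ | $\sqrt m$ |
| all | $0$ | $\mathcal P_0$ | $m$ | $1$ |

All fixed positions have the same worst-case order. A moving position without Bregman terms matches the best-tuned fixed position for $p=2$, and improves on it by a factor of order $\sqrt m$ for $p=\infty$.

### 4.3 The Three-block Model

The test problem of [7] is the robust principal component analysis model
$$\min\ \|L\|_{\circledast}+\gamma\|S\|_{1/2}^{1/2}+\frac\omega2\|T-M\|_F^2,\qquad\text{s.t.}\ \ L+S=T,$$
where $\gamma,\omega>0$ and $\|L\|_\circledast$ is the sum of the square roots of the singular values of $L$. It has the form (1.1) with $m=2$, $y=-T$ and $L_g=\omega$.

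The position $j=1$, called BPSADMM-I in [7], has $\ell=0$, and both of our rules reduce to this fixed position. Take $(r,s)=(-\frac12,1)$, $\beta\ge10\omega$ and no proximal terms. Then $N_\varepsilon\le1+C\beta\Gamma/\varepsilon^2$. The iterates are bounded, because $F$ is coercive and $\Phi_k\le F(\mathbf x^0)$. By Theorem 2.4, all their cluster points are critical.

The position $j=2$, called BPSADMM-II, has $\ell=1$. Without proximal terms it admits no complexity bound on $\mathcal P_0$, for any $r,s$. This is a statement about the class, not about this particular model. The experiments in [7] use $r=s=1$, which Assumption A does not cover.

## 5 Concluding Remarks

Under Assumption A, the optimal worst-case order of BPSADMM depends on the available positions only through the longest run of positions left out. For a fixed position and $m\ge3$, Bregman terms are necessary for any complexity bound on $\mathcal P_0$, whatever the relaxation factors. With a suitable negative inner factor, a random or triggered position can replace them, while a prescribed schedule cannot.

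Three questions remain open here. The term $m^{2/p}\beta$ in the lower bound for arbitrary moving positions is proved only under Assumption A. The exact order for prescribed moving schedules with $\sigma>0$ is not determined. Finally, Theorem 2.4 concerns cluster points, and we do not know whether the Kurdyka–Łojasiewicz property gives convergence of the whole sequence without Bregman terms when the $A_i$ have full column rank.
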